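\documentclass{article}

\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\name}{\mathrm{name}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof: }]
}{\hfill\rule{2mm}{2mm}\end{trivlist}}

\begin{document}

\title{Tight Message Bounds for $(\eps,\eps/2)$-Heavy Hitters\\ in Distributed Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream of at most $n$ elements, fixed in advance, is spread over $k$
sites. A coordinator must continuously list every element that makes up
an $\eps$ fraction of the stream so far, and no element that makes up
less than an $\eps/2$ fraction. We determine the expected number of
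messages needed, up to a constant factor, for all $k\ge2$, $\eps\le1/3$
and $n\ge(k/\eps)^4$, and every failure probability $\delta\le 1/10$.
For constant $\delta$, $k\le1/\eps$ and messages of $\Theta(\log n)$
bits, the answer is
\[
\Theta\left(\frac{\log k\,\log n}{\eps}
 +\frac{\min\{k,\log(1/\eps)\}\,\log(1/\eps)}{\eps}\right).
\]
The two terms come from two new lower bounds, and a new algorithm matches
their sum. In this setting the $\log(1/\eps)$ overhead of random sampling
can be reduced to $\log k$ on long streams, and no further. When $n$ is
polynomial in $1/\eps$, no protocol asymptotically beats both sampling
and deterministic counting. We also give tight bounds for protocols that
must be correct in all rounds simultaneously.
\end{abstract}

\section{Introduction}

An address that accounts for a large share of a network's traffic need
not stand out at any single router. Detecting it as soon as it becomes
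frequent requires the routers to pool their observations, and one would
like them to do so with little communication. The {\it continuous
distributed streaming model} \cite{cmy08} captures such tasks. Each of
$k$ sites sees a stream of its own and has a link to a coordinator, which
must keep an up-to-date answer about the combined stream.

We study the heavy hitters problem in the form considered by Tirthapura
and Woodruff \cite{tw}. An element is {\em heavy} if it makes up at least
an $\eps$ fraction of the combined stream, and {\em light} if it makes up
less than an $\eps/2$ fraction. The coordinator keeps a set $H$ that
should contain all heavy elements and no light ones.

Tirthapura and Woodruff maintain a uniform sample of size $s$ from a
stream of $n$ elements with $O(F(s))$ messages in expectation, where
\[
F(s)=\frac{k\log n}{\log(1+k/s)},
\]
and they read the heavy hitters off a sample of size $O(\eps^{-2}\log n)$.
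Their lower bound is for sampling, so it leaves open how far the heavy
hitters protocol can be improved. Two improvements are known. At constant
failure probability, a sample of size $O(\eps^{-1}\log(1/\eps))$ is enough
(see \cite{jstw19} and Lemma~\ref{lem:sample}). For small $k$, one can use
the deterministic protocol of Yi and Zhang \cite{yz09}, which sends
$O(k\eps^{-1}\log n)$ messages.

Over the life of a stream, about $\eps^{-1}\log n$ different elements can
become heavy. For $k\le1/\eps$, the better of these two protocols
therefore pays about $\min\{k,\log(1/\eps)\}$ messages for each of them.
The logarithm is the coupon collector's overhead for finding all heavy
elements by sampling blindly. A general protocol need not sample blindly,
since the sites can count and the coordinator can ask questions. As far as
we know, no earlier lower bound ruled out a randomized protocol paying
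$O(1)$ messages per heavy element in this range.\\

\noindent{\bf Notation.} Logarithms are binary. We write $m=1/\eps$ and
$\kappa=\min\{k,\log m\}$. The failure probability is $\delta$, and a
message is one word of $w$ bits. Throughout the paper we assume
\begin{equation}\label{eq:range}
k\ge2,\quad 0<\eps\le\tfrac13,\quad 0<\delta\le\tfrac1{10},\quad
n\ge(km)^4,\quad w\ge\log n.
\end{equation}
All hidden constants are absolute. By the concavity of the logarithm, for
$c\ge1$,
\begin{equation}\label{eq:F}
F(s)\le F(cs)\le cF(s),\qquad F(s)\ge\tfrac12s\log n,\qquad
F(s)\le s\log n\ \text{ if } s\ge k.
\end{equation}

\subsection{Our Results}

Our main result is for protocols whose answer in any one round is correct
with probability at least $1-\delta$, on every stream fixed in advance.

\begin{theorem}\label{thm:main}
Under (\ref{eq:range}), the optimal expected message complexity of such a
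protocol is $\Theta(F(s_1))$, where
\[
s_1=m\cdot\min\left\{k,\ \log\frac{\min\{k,m\}}{\delta}\right\}
    +\frac{m\,\kappa\log m}{w}.
\]
\end{theorem}

\noindent
Figure~\ref{fig:comparison} compares three cases of the theorem with
earlier work.\\

\begin{figure}[t]
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
& Our Result & Earlier Upper & Earlier Lower\\
\hline\hline
$k\le m$, $\log n\ge\log^2m$ & $\Theta(m\log k\log n)$
 & $O(m\kappa\log n)$ & $\Omega(m\log n)$\\
\hline
$k\le m$, $n=m^{O(1)}$ & $\Theta(m\kappa\log n)$
 & $O(m\kappa\log n)$ & $\Omega(m\log n)$\\
\hline
$k>m$ & $\Theta(F(m\log m))$ & $O(F(m\log m))$
 & $\Omega((m+\frac{k}{\log k})\log n)$\\
\hline
\end{tabular}
\caption{Message complexity under (\ref{eq:range}), for $\delta=1/10$ and
$w=\Theta(\log n)$. The earlier upper bounds follow from
\cite{yz09,tw,jstw19}. The last column is the bound proved in
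\cite{jstw19} for a weighted formulation of the problem.}
\label{fig:comparison}
\end{center}
\end{figure}

\noindent{\bf Lower Bound for Messages of Any Length:}
The first term of $s_1$ is necessary however long the messages are
(Theorem~\ref{thm:lb1}). For constant $\delta$ and $k\le m$, this gives
$\Omega(m\log k\log n)$ messages. For $k>m$, it shows that the sampler of
\cite{tw}, run with sample size $\Theta(m\log m)$, is an optimal heavy
hitters protocol at constant $\delta$.\\

\noindent{\bf Lower Bound for Short Messages:}
On a second family of inputs, the messages and their timing must carry
$\Omega(m\kappa\log m)$ bits each time the stream doubles
(Theorem~\ref{thm:lb2}). To detect heavy elements in time, a protocol has
to reveal when light elements arrive, and it has to do so at
$\Omega(\log m)$ time scales. In particular, if $k\le\log m$, $n=m^{O(1)}$
and $w=\Theta(\log n)$, then the deterministic protocol of \cite{yz09} is
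optimal even among randomized protocols.\\

\noindent{\bf New Algorithm:}
For $k\le m$ and $\delta\ge\eps$, we give an algorithm that sends
\[
O\left(m\log n\left(\log\frac k\delta+\frac{\kappa\log m}{w}\right)\right)
\]
messages in expectation. For example, take $k=\lceil\log m\rceil$,
constant $\delta$, and $\log n\ge\log^2m$. The cost per heavy element
then drops from $\log m$ to $\log\log m$. As in \cite{tw}, every
conversation is started by a site. We do not optimize memory or running
time.\\

\noindent{\bf Correctness in All Rounds:}
Suppose instead that, with probability $1-\delta$, the answer must never
be wrong. Under (\ref{eq:range}), the complexity is then $\Theta(F(s_2))$
for every word size, where
\[
s_2=m\cdot\min\left\{k,\ \log\frac{m\log n}{\delta}\right\}
\]
(Theorem~\ref{thm:all}). With this guarantee, the better of sampling and
deterministic counting is always optimal.

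\subsection{Related Work}

Sampling from distributed streams is studied in \cite{cmyz12,tw,ctw16}.
The heavy hitters bound in \cite{tw} is written as
$O(k\log(\eps n)/\log(\eps k)+\eps^{-2}\log(\eps n)\log n)$. If the
failure probability is to be $1/n$, its first denominator needs a
correction when $k$ is slightly above the sample size. For $\eps=1/3$ and
$k=\lceil\log n\log\log n\rceil$ the expression is $O(\log^2n)$, while
Theorem~\ref{thm:main} gives $\Theta(\log^2n\,\log\log n/\log\log\log n)$.
The sampling theorem of \cite{tw} has the denominator $\log(1+k/s)$ and
is not affected.

The closest earlier work is that of Jayaram, Sharma, Tirthapura and
Woodruff \cite{jstw19}. They use $O(m\log m)$ samples to track heavy
hitters with residual error in a stream of weighted items, and they prove
a lower bound of $\Omega((m+k/\log k)\log W)$ for total weight $W$. Their
bounds leave a factor of $\log m$ open. We settle the corresponding
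question for the problem of \cite{tw}, in which the copies of an element
add up across sites.

Huang, Yi and Zhang \cite{hyz12} estimate the frequency of any one element
to within an $\eps$ fraction of the stream with $O(\sqrt k\,m\log n)$
messages, for $k\le m^2$. Lower bounds that grow as $\sqrt k\,m$ appear
in \cite{hyz12,wz12}. They rely on frequencies much larger than the
permitted error and do not apply to our problem. For $\ell_p$ heavy
hitters with $p\ge2$, see \cite{hxzw25}.

We build on several known ideas. Bhattacharyya, Dey and Woodruff
\cite{bdw16} save space on a single stream by hashing sampled elements and
keeping full names only for the frequent ones. Playing inputs with few
active sites against inputs with all sites active is a standard argument
in this model \cite{cmyz12,hyz12}. Our second lower bound uses the direct
sum method of information complexity \cite{cswy01,bjks04}. Molinaro,
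Woodruff and Yaroslavtsev \cite{mwy13} showed how joint success on $h$
instances yields error $O(1/h)$ on one of them, and our symmetry arguments
have the same purpose. Charging information to the levels of a binary tree
over time is familiar from the cell-probe bounds of P\u{a}tra\c{s}cu and
Demaine \cite{pd06}.\\

\noindent{\bf Roadmap:} Section~\ref{sec:model} defines the model.
Section~\ref{sec:algo} gives the algorithm and proves it correct, and
Section~\ref{sec:ub} derives the upper bound of Theorem~\ref{thm:main}.
The two lower bounds are in Section~\ref{sec:lb}. Section~\ref{sec:all}
treats correctness in all rounds.

\section{Model}
\label{sec:model}

The stream has at most $n$ elements. They come from a universe of size
between $n$ and $2^w$, so an element fits in a word. All parties know the
parameters in (\ref{eq:range}). The elements, their sites and their
arrival times are arbitrary, but do not depend on the protocol's coins.

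Time is divided into synchronous rounds. At the start of a round, each
site observes at most one element and may send a message to the
coordinator. The coordinator may then, as many times as it likes, pick a
site, send it a message, and possibly get one in return. A party's actions
depend only on the round number, its own input, the messages on its own
links, and the random coins. This includes the model of \cite{tw}, and it
also allows the longer instantaneous conversations of \cite{yz09,hyz12},
which our algorithm uses. A string of $a$ bits can be sent with $O(1+a/w)$
messages. Our lower bounds allow shared coins, and our upper bounds need
only private ones.

Suppose $t\ge1$ elements have arrived by the end of a round, of which
$f(e)$ are copies of $e$. Then $e$ is heavy if $f(e)\ge\eps t$, and light
if $f(e)<\eps t/2$. The protocol {\em errs} in this round if $H$ omits a
heavy element or contains a light one. A protocol is {\em per-round
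correct} if, for every stream and every round, it errs in that round with
probability at most $\delta$. It is {\em all-rounds correct} if, for every
stream, the probability that it ever errs is at most $\delta$. Its
{\em cost} is the maximum, over streams, of the expected number of
messages.

We use two earlier protocols.

\begin{fact}[\cite{tw}]\label{fact:tw}
Give the elements of the stream independent uniform weights in $(0,1)$.
At cost $O(F(s))$, the coordinator can hold the $\min\{s,t\}$ elements of
smallest weight at the end of every round.
\end{fact}

Real weights are not an obstacle. The sites can draw the first
$3\lceil\log n\rceil$ bits of each weight and forward ties, leaving the
remaining bits to the coordinator. This changes the execution with
probability at most $1/n$, and no execution costs more than $O(n)$.

\begin{fact}[\cite{yz09}, Theorem 2.1]\label{fact:yz}
There is a deterministic heavy hitters protocol that never errs and has
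cost $O(km\log n)$.
\end{fact}

For our problem this is easy to see directly. A site reports its count of
$e$ whenever the unreported copies exceed an $\eps/10$ fraction of its
local stream, and reports its local length whenever that grows by ten
percent.

\section{Algorithm}
\label{sec:algo}

In this section $k\le m$ and $\delta\ge\eps$. Sampling pays a factor of
$\log m$ for a union bound over $O(m)$ candidates. To reduce it, each site
cuts its stream into short {\em blocks}. The unfinished blocks together
have room for only $O(k)$ candidates, so a sparse sample of them is
enough. A finished block needs a denser summary. That summary, however, is
sent all at once, so several short fingerprints can share a word.

The coordinator keeps the total length $N$ of all closed blocks. Site $i$
has one open block, which closes when it reaches length $B_i$. Initially
$N=0$ and $B_i=1$. If several blocks close in one round, the coordinator
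serves them in order of site number. Let $T_1=C\log(k/\delta)$ and
$T_2=C\log m$, for a sufficiently large constant $C$.

When a block of length $B$ closes, the site turns it into a list of {\em
tokens}. A token is an element together with a value, and the value
depends only on $B$.
\begin{itemize}
\item If $k\ge\log m$, each position of the block becomes a token
independently with probability $p=\min\{1,T_2/B\}$. The value is $1/p$.
\item If $k<\log m$, the value is $v=\lceil B/(2k)\rceil$. The site keeps
a counter $c(e)$ for each element, initially zero. It adds the block's
counts to the counters, emits $\lfloor c(e)/v\rfloor$ tokens for each $e$,
and replaces $c(e)$ by $c(e)\bmod v$.
\end{itemize}

The {\em fingerprint} of $e$ is $\phi(e)$, where $\phi$ is a pairwise
independent hash function with $b=\lceil C'(\log m+\log\log n)\rceil$
output bits, and the constant $C'$ is sufficiently large given $C$. Since
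$b=O(w)$, the function is described by $O(1)$ words. The coordinator
chooses it and hands it to each site on first contact.

\begin{algorithm}[H]
\caption{Site $i$, on observing $e$.}
Append $e$ to the open block\;
With probability $\min\{1,T_1/B_i\}$, send $e$ as an {\em alert}\;
\If{the open block has length $B_i$}{
  Close it, and send the fingerprints of its tokens, packed into words\;
  Answer the coordinator's requests for names\;
  Receive the new $B_i$ and open an empty block\;
}
\end{algorithm}

\begin{algorithm}[H]
\caption{Coordinator.}
\tcc{Initially $G(z)=0$ and $\name(z)$ is undefined, for every
fingerprint $z$.}
\If{site $i$ sends an alert}{
  Store it with value $\max\{1,B_i/T_1\}$\;
}
\If{site $i$ closes a block}{
  Discard the alerts of site $i$, and set $N\gets N+B_i$\;
  For each token, add its value to $G(z)$, where $z$ is its fingerprint\;
  \ForEach{$z$ in the list with $G(z)\ge\eps N/10$ and $\name(z)$ undefined}{
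    Ask site $i$ for the element of a token with fingerprint $z$, and
    store it as $\name(z)$\;
  }
  Send $B_i\gets\max\{1,\lfloor\eps N/10\rfloor\}$ to site $i$\;
}
\end{algorithm}

The estimate $\hat f(e)$ is the total value of the stored alerts for $e$,
plus $G(\phi(e))$ if $\name(\phi(e))=e$. The output is
$H=\{e:\hat f(e)\ge\frac34\eps N\}$. The blocks and the values of $N$ are
determined by the stream alone, and the tokens are independent of $\phi$.

\subsection{Correctness}

We first count blocks and tokens, and then bound the sampling error.

\begin{lemma}\label{lem:blocks}
There are $O(m\log n)$ blocks, and the expected number of tokens is
$O(m\kappa\log n)$.
\end{lemma}

\begin{proof}
Say that a block has class $j$ if its prescribed length is in
$[2^j,2^{j+1})$. There are $O(\log n)$ classes, and the lengths are
nondecreasing in the order in which blocks are opened. Consider the last
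time a block of class at most $j$ is opened. At that time $N<10m2^{j+1}$,
and at most $k\le m$ blocks are not yet counted in $N$. So the blocks of
class at most $j$ have total length at most $22m2^j$. In particular, at
most $22m$ blocks have class $j$.

If $k\ge\log m$, each block yields at most $T_2=O(\kappa)$ tokens in
expectation. If $k<\log m$, consider the tokens emitted when blocks of
class $j$ close. Each has value at least $2^j/(2k)$, and their total value
is at most the total length of the blocks of class at most $j$. Hence
there are at most $44km=O(m\kappa)$ of them.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Delta>0$ and $q,T\ge1$. Consider a list of at most $q\Delta$
elements, in which $e$ occurs $a(e)$ times. Select its positions
independently, each with a probability that is either $1$ or at least
$T/\Delta$. Let $\hat a(e)$ be the sum of the inverse probabilities of the
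selected copies of $e$. Except with probability $O(q)\exp(-\Omega(T))$,
\[
|\hat a(e)-a(e)|\le\tfrac1{20}\max\{\Delta,a(e)\}\qquad\text{for all }e.
\]
\end{lemma}

\begin{proof}
Take any set of $y$ positions. Its estimate has mean $y$ and variance at
most $y\Delta/T$, and each nonconstant summand lies in $[0,\Delta/T]$. By
Bernstein's inequality, the estimate is within $\max\{\Delta,y\}/40$ of
$y$, except with probability $2\exp(-\Omega(T))$.

Apply this to each of the at most $40q$ elements with $a(e)>\Delta/40$.
Put each remaining element in a group of its own, and merge groups as long
as some two have at most $\Delta/40$ positions in total. At most $80q+1$
groups remain, and we apply the bound to each. For an element in a group,
both $a(e)$ and $\hat a(e)$ then lie in $[0,\Delta/20]$.
\end{proof}

\begin{lemma}\label{lem:correct}
The algorithm is per-round correct.
\end{lemma}

\begin{proof}
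Fix a round by whose end $t\ge1$ elements have arrived, and let
$\Delta=\eps N$ at that time. Every block so far has length $1$ or length
at most $\Delta/10$. The open blocks therefore hold at most
$k\Delta/10\le N/10$ elements, and $N\le t\le1.1N$. Each of the following
statements fails with probability at most $\delta/3$.

(1) For every $e$, the value of its stored alerts is within
$\frac1{20}\max\{\Delta,f(e)\}$ of its count in the open blocks. This is
Lemma~\ref{lem:conc} with $q=k$ and $T=T_1$.

(2) For every $e$, the value of its tokens is within
$\frac1{20}\max\{\Delta,f(e)\}$ of its count in the closed blocks. If
$k\ge\log m$, use Lemma~\ref{lem:conc} with $q=m$ and $T=T_2$, and recall
that $\delta\ge1/m$. If $k<\log m$, the difference is the sum of $k$
counters, each of which is at most $v-1\le\Delta/(20k)$.

(3) Tokens of different elements have different fingerprints. By
Lemma~\ref{lem:blocks} and Markov's inequality, there are at most
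$y=O(m\kappa\log n/\delta)$ tokens, except with probability $\delta/6$.
In that case a collision has probability at most $y^22^{-b}\le\delta/6$.

Assume all three. Since $N$ never decreases, a fingerprint $z$ without a
name has $G(z)<\Delta/10$. By (3), the tokens' contribution to $\hat f(e)$
is thus the total value of the tokens of $e$, less an amount between $0$
and $\Delta/10$. If $e$ is heavy, then $f(e)\ge\Delta$, so
$\hat f(e)\ge0.9f(e)-0.1\Delta\ge0.8\Delta$ and $e\in H$. If $e$ is light,
then $f(e)<0.55\Delta$, so $\hat f(e)<0.65\Delta$ and $e\notin H$.
\end{proof}

\section{Analysis of the Algorithm (Upper Bound)}
\label{sec:ub}

\begin{lemma}\label{lem:cost}
For $k\le m$ and $\delta\ge\eps$, the algorithm has cost
\[
O\left(m\log n\left(\log\frac k\delta+\frac{\kappa\log m}{w}\right)\right).
\]
\end{lemma}

\begin{proof}
Distributing $\phi$ takes $O(k)$ messages. Each block causes at most $T_1$
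alerts in expectation. Closing a block with $y$ tokens takes $O(1+yb/w)$
messages, apart from the requests for names. By Lemma~\ref{lem:blocks},
these contributions add up to $O(m\log n\,(T_1+\kappa b/w))$. Since
$\kappa\le\log m$,
\[
\kappa\log\log n\le\kappa\log m+(\log\log n)^2=\kappa\log m+O(w),
\]
so $\kappa b/w=O(1+\kappa\log m/w)$.

Next consider the requests for names made while $2^j\le N<2^{j+1}$. They
concern distinct fingerprints, each with $G(z)\ge\eps2^j/10$. The tokens
received while $N<2^{j+1}$ have expected total value at most $2^{j+1}$.
So there are at most $20m$ such requests in expectation, and $O(m\log n)$
over all $j$. Each takes $O(1)$ messages.
\end{proof}

The remaining parameters are covered by the earlier protocols and the
following standard estimate.

\begin{lemma}\label{lem:sample}
Draw a uniform sample of size $s$ without replacement from $t\ge s$
elements. Except with probability $O(m)\exp(-\Omega(\eps s))$, every $e$
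with $f(e)\ge\frac{15}{16}\eps t$ occurs more than $\frac78\eps s$ times
in the sample, and every $e$ with $f(e)\le\frac9{16}\eps t$ occurs fewer
than $\frac58\eps s$ times.
\end{lemma}

\begin{proof}
There are at most $2m$ elements of the first kind. Merge those of the
second kind, as in Lemma~\ref{lem:conc}, into at most $4m+1$ groups of
total frequency at most $\frac9{16}\eps t$ each. Apply a Chernoff bound,
which is valid without replacement \cite{hoe63}, to each of these elements
and groups.
\end{proof}

The {\em sampling protocol} maintains the sample of Fact~\ref{fact:tw} and
reports the elements that make up at least a $\frac34\eps$ fraction of it.
It never errs while $t\le s$. By Lemma~\ref{lem:sample}, it is per-round
correct for some $s=O(m\log(m/\delta))$.

\begin{theorem}\label{thm:ub}
Under (\ref{eq:range}), there is a per-round correct protocol of cost
$O(F(s_1))$.
\end{theorem}

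\begin{proof}
Let $L=\log(\min\{k,m\}/\delta)$. We use (\ref{eq:F}) in each case.

Case I: $L\ge k$. Then $s_1\ge km$, and Fact~\ref{fact:yz} suffices.

Case II: $L<k$, and $k>m$ or $\delta<\eps$. Then
$L\ge\frac12\log(m/\delta)$, so the sampling protocol has cost
$O(F(mL))=O(F(s_1))$.

Case III: $L<k\le m$ and $\delta\ge\eps$. Then $L=\log(k/\delta)$, and
Lemmas~\ref{lem:correct} and~\ref{lem:cost} give cost
$O(s_1\log n)=O(F(s_1))$.
\end{proof}

\section{Lower Bound}
\label{sec:lb}

Both lower bounds use a random stream, chosen independently of the
protocol's coins. The expected number of messages on such a stream is at
most the cost of the protocol. The stream begins with
$n_0=\lceil km\rceil\le\sqrt n$ copies of a {\em filler} element at site
$1$. The rest consists of independent {\em epochs}, each of which uses
fresh elements of the universe.

\subsection{Messages of Any Length}

\begin{theorem}\label{thm:lb1}
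Under (\ref{eq:range}), every per-round correct protocol has cost
\[
\Omega\left(F\left(m\cdot\min\left\{k,\log\frac{\min\{k,m\}}\delta\right\}\right)\right),
\]
even if its messages may be arbitrarily long.
\end{theorem}

Fix an integer $d$ with $1\le d\le k/2$, and let
\[
g=\min\left\{\left\lfloor\frac k{2d}\right\rfloor,
             \left\lfloor\frac m3\right\rfloor\right\}\ge1,\qquad
R=\left\lfloor\frac{\log n}{2\log(1+3\eps k/d)}\right\rfloor .
\]
Since $1+3\eps k/d\le km\le n^{1/4}$, we have $R\ge2$ and
\begin{equation}\label{eq:R}
R\ge\frac{\log n}{4\log(1+3\eps k/d)}\ge\frac{F(md)}{12k}.
\end{equation}

There are $R$ epochs. Consider one that starts after $t$ elements, and let
$B=\lceil2\eps t/d\rceil$. Since $\eps t\ge k$, we have
$2\eps t\le dB\le3\eps t$. Take $g$ fresh elements, which we call
$1,\dots,g$. Choose uniformly random disjoint sets $D_1,\dots,D_g$ of $d$
sites each. Independently, choose a uniform $x\in\{1,\dots,g\}$ and one of
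three equally likely types. The type determines the input in each of the
first $B$ rounds.
\begin{itemize}
\item {\em Complete:} for every $y$, the sites in $D_y$ observe $y$.
\item {\em Partial:} for every $y\ne x$, the sites in $D_y$ observe $y$.
\item {\em Flood:} all $k$ sites observe $x$.
\end{itemize}
Other sites are idle. The last of these $B$ rounds is the epoch's {\em
checkpoint}. In the next $B$ rounds, the sites that were idle observe the
filler.

Whatever its type, the epoch adds exactly $kB\le(3\eps k/d)t$ elements.
So the stream has length at most $n_0\sqrt n\le n$, and it needs at most
$1+gR\le n$ elements of the universe. At the checkpoint of a complete or
partial epoch, the length is at most $t+gdB\le2t$. Every fresh element
that has appeared in that epoch is therefore heavy.

Call an epoch {\em cheap} if the expected number of messages sent during
it is at most $k/120$.

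\begin{lemma}\label{lem:cheap}
Suppose that epoch $j$ is cheap, and condition on its being complete. A
per-round correct protocol errs at checkpoint $j$ with probability at
least $\frac45g2^{-d}$. For an all-rounds correct protocol, the same bound
holds for the event that it errs at checkpoint $j$ and at no earlier
checkpoint.
\end{lemma}

\begin{proof}
Let $\omega$ consist of the coins and the input before epoch $j$. For
given $\omega$, $x$ and $D_1,\dots,D_g$, we compare the runs of the three
types up to the checkpoint. Let $S$ be the set of sites that send or
receive a message during this epoch in the partial run or in the flood
run. Each type has probability $1/3$, so $E[|S|]\le k/40$, and $|S|\le k/4$
with probability at least $9/10$.

Let $\mathcal G$ be the event that $|S|\le k/4$ and the partial run is
correct at checkpoint $j$. For the second claim, $\mathcal G$ also
requires correctness at all earlier checkpoints. In both cases
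$\Pr[\mathcal G]\ge9/10-\delta\ge4/5$.

Both $S$ and $\mathcal G$ are determined by $\omega$, $x$ and
$(D_y)_{y\ne x}$. Given these, $D_x$ is a uniform set of $d$ sites out of
the remaining $k-(g-1)d\ge k/2+d$. Draw its members one at a time. If
$|S|\le k/4$, each draw avoids $S$ with conditional probability at least
$1/2$. Hence
\[
\Pr[\mathcal G\text{ and }D_x\cap S=\emptyset]\ge\tfrac45\,2^{-d}.
\]

On this event, the complete run has the same messages as the partial run.
To see this, use induction on time. As long as the messages agree, a site
in $D_x$ has received nothing in this epoch. Its view is then the same as
in the flood run, so it sends nothing. Every other party has the same view
as in the partial run, and acts in the same way. The partial run is
correct, so in the complete run $H$ contains all of $1,\dots,g$ except $x$.

Let $\mathcal B$ be the event that the complete run omits exactly one of
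$1,\dots,g$ at the checkpoint (and, for the second claim, is correct at
all earlier checkpoints). The complete run is independent of $x$. So the
probability that $\mathcal B$ occurs and the omitted element is $x$ equals
$\Pr[\mathcal B]/g$. It follows that $\Pr[\mathcal B]\ge\frac45g2^{-d}$.
On $\mathcal B$ the protocol errs at checkpoint $j$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lb1}:}
Let $\mu=\min\{k,m\}$ and
\[
d=\min\left\{\lfloor k/2\rfloor,\
 \max\{1,\lfloor\tfrac14\log(\mu/\delta)\rfloor\}\right\}.
\]
We claim that $g\ge2\delta2^d$. For $d=1$ this holds because $g\ge1$. For
$d\ge2$, we have $\mu/\delta\ge16^d\ge12d\,2^d$, and $g\ge\mu/(6d)$. By
Lemma~\ref{lem:cheap}, a cheap epoch would give an error probability of at
least $\frac85\delta$. So no epoch is cheap, and by (\ref{eq:R}) the cost
is at least $kR/120=\Omega(F(md))$. Since
$d=\Theta(\min\{k,\log(\mu/\delta)\})$, the theorem follows from
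(\ref{eq:F}).
\hfill\rule{2mm}{2mm}

\subsection{Short Messages}

\begin{theorem}\label{thm:lb2}
Under (\ref{eq:range}), every per-round correct protocol has cost
\[
\Omega\left(\frac{m\,\kappa\log m\,\log n}{w}\right).
\]
\end{theorem}

\noindent{\bf Corner Case:} If $\kappa$ is bounded by a constant, the
claimed bound is $O(m\log n)$, because $w\ge\log m$. It then follows from
Theorem~\ref{thm:lb1} and (\ref{eq:F}). So we may assume that $\kappa$,
and hence $m$, exceeds a sufficiently large constant.\\

\noindent{\bf Main Case:} Only the first $r=\lfloor\kappa\rfloor$ sites
receive elements. Set
\[
u=\lfloor m/9\rfloor,\quad J=\lfloor\tfrac12\log m\rfloor,\quad M=2^J,\quad
h=\lceil2^{r/8}\rceil,\quad\rho=\tfrac1{200}.
\]
Then $Mh\le2m^{5/8}\le u/2$.

Consider an epoch that starts after $t$ elements, and let
$B=\lceil8\eps t/r\rceil$, so that $8\eps t\le rB\le9\eps t$. The epoch
uses $u$ fresh elements and begins with $M$ {\em steps}. A step consists
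of $u$ slots of $B$ rounds, one slot for each fresh element. For every
site $i\le r$ and fresh element $y$, there is an {\em arrival time}
$\tau_{i,y}\in\{1,\dots,M,\infty\}$. Site $i$ observes $y$ throughout the
slot of $y$ in step $\tau_{i,y}$, and never if $\tau_{i,y}=\infty$. The
steps add at most $urB\le t$ elements. They are followed by $t$ rounds in
which site $1$ observes just enough fillers to bring the length to $2t$.

We use $\lfloor\frac12\log n\rfloor$ epochs. The stream then has at most
$n$ elements, needs at most $1+u\log n\le n$ elements of the universe, and
lasts at most $n_0+(M+1)n\le n^2$ rounds. At the end of any step the
length is between $t$ and $2t$. A fresh element is therefore heavy if it
has arrived at $r/4$ or more sites, and light if it has arrived at fewer
than $r/18$.

It remains to choose the arrival times. Build a complete binary tree with
leaves $1,\dots,M$. For an internal node $v$, let $W_v$ and $W'_v$ be the
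sets of leaves below its left and right child. We write $U_W$ for the
uniform law on a set $W$, and define
\[
\nu=(1-\rho)\,U_{\{\infty\}}+\rho\,U_{\{1,\dots,M\}},\qquad
\nu_v=\tfrac12\nu+\tfrac12U_{W_v}.
\]
Choose uniformly random disjoint sets $A_v$ of $h$ fresh elements, one for
each internal node. The other $u'\ge u/2$ fresh elements are {\em free}.
Given these sets, the $\tau_{i,y}$ are independent, with law $\nu_v$ if
$y\in A_v$ and law $\nu$ if $y$ is free.

Fix an epoch. Let $\Pi$ be the ordered list of messages sent during its
steps, each recorded with its round, site and direction. Let $Z$ consist
of the coins, the input before the epoch, and the sets $A_v$. For the
analysis, pick a uniformly random free element $e$, and put $Y=(Z,e)$. We
will show that $\Pi$ reveals $\Omega(J)$ bits about a typical
$\tau_{i,e}$. Below, $\TV$ is total variation distance and $\KL$ is
relative entropy in bits.

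Fix an internal node $v$, and let $\Pi_v$ be the part of $\Pi$ up to the
end of step $\max W_v$. Given $Y$, we consider three kinds of law for
$\Pi_v$:
\begin{itemize}
\item $P$, its actual law;
\item $P_i^W$, its law if the single time $\tau_{i,e}$ is drawn from $U_W$
instead of $\nu$;
\item $Q$, its law if all of $\tau_{1,e},\dots,\tau_{r,e}$ are drawn
independently from $\nu_v$.
\end{itemize}

\begin{lemma}\label{lem:far}
$E_Y[\KL(P\,\|\,Q)]\ge r/16$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that $A_v\subseteq H$ and $e\notin H$ at the
end of step $\max W_v$. It is determined by $(Y,\Pi_v)$.

Consider first the actual input. By the end of that step, an element of
$A_v$ has arrived at each site independently with probability at least
$1/2$. By Hoeffding's inequality, all of $A_v$ is heavy except with
probability $h\exp(-r/8)$, which is at most $0.06$ for large $r$. By
Markov's inequality, $e$ is light except with probability $18\rho=0.09$.
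The protocol errs with probability at most $0.1$. So $\mathcal E$ has
probability $\alpha\ge3/4$.

Now consider the input that defines $Q$. It treats all $h+1$ elements of
$A_v\cup\{e\}$ alike. Given this set, the other sets $A_{v'}$, the input
and the coins, $e$ is uniform in $A_v\cup\{e\}$. The event $\mathcal E$
says that $e$ is the only member of this set that is missing from $H$. So
it has probability $\beta\le1/(h+1)\le2^{-r/8}$.

The law of $Y$ is the same in both experiments. By the chain rule and the
data processing inequality,
\[
E_Y[\KL(P\|Q)]\ge\alpha\log\frac\alpha\beta
 +(1-\alpha)\log\frac{1-\alpha}{1-\beta}
 \ge\alpha\log\frac1\beta-1\ge\frac{3r}{32}-1 .
\]
This is at least $r/16$ for $r\ge32$.
\end{proof}

The next lemma splits this divergence among the sites. Each site can
contribute at most one bit, because $\nu_v\ge\nu/2$.

\begin{lemma}\label{lem:split}
For every value of $Y$, $\KL(P\,\|\,Q)\le\sum_{i=1}^r\TV(P,P_i^{W_v})$.
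\end{lemma}

\begin{proof}
Given $Y$, the protocol is deterministic and the parties start the epoch
in fixed states. Let $\pi$ be a list with $P(\pi)>0$. We have $\Pi_v=\pi$
exactly when each site, given its input and the messages that $\pi$
addresses to it, sends the messages that $\pi$ attributes to it and no
others. This is a separate condition on the input of each site, and these
inputs are independent. So if each $\tau_{i,e}$ is drawn from a law
$\sigma_i$, the probability of $\pi$ has the form
$\prod_ip_i(\pi,\sigma_i)$, where $p_i$ is linear in $\sigma_i$. Put
\[
\lambda_i(\pi)=\frac{p_i(\pi,U_{W_v})}{p_i(\pi,\nu)}
 =\frac{P_i^{W_v}(\pi)}{P(\pi)}.
\]
Then $Q(\pi)=P(\pi)\prod_i\frac{1+\lambda_i(\pi)}2$. For all $\lambda\ge0$
we have $\log\frac2{1+\lambda}\le\max\{0,1-\lambda\}$. Therefore
\[
\KL(P\|Q)\le\sum_i\sum_\pi P(\pi)\max\{0,1-\lambda_i(\pi)\}
 =\sum_i\TV(P,P_i^{W_v}).
\]
\end{proof}

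We now use the fact that a site cannot see its future input. This is what
makes the contributions of different levels of the tree add up.

\begin{lemma}\label{lem:info}
$\sum_{i=1}^rI(\tau_{i,e};\Pi\mid Y)\ge\rho rJ/800$.
\end{lemma}

\begin{proof}
Given $Y$, let $\gamma_{i,v}$ be the total variation distance between the
laws of $\Pi$ conditioned on $\tau_{i,e}\in W_v$ and on
$\tau_{i,e}\in W'_v$.

Up to the end of step $\max W_v$, an arrival time in $W'_v$ gives the same
input as the time $\infty$. So $P_i^{W'_v}=P_i^{\{\infty\}}$. The law $P$
is a mixture that gives weight $1-\rho$ to $P_i^{\{\infty\}}$, and hence
$\TV(P,P_i^{W'_v})\le\rho$. Since $\Pi_v$ is a function of $\Pi$,
\[
\gamma_{i,v}\ge\TV(P_i^{W_v},P_i^{W'_v})\ge\TV(P,P_i^{W_v})-\rho .
\]
By Lemmas~\ref{lem:far} and~\ref{lem:split}, the average of $\gamma_{i,v}$
over $i$ and $Y$ is at least $1/16-\rho\ge1/20$. By convexity,
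\begin{equation}\label{eq:gamma}
\sum_{i=1}^rE_Y[\gamma_{i,v}^2]\ge r/400\qquad\text{for every internal node }v.
\end{equation}

Fix $i$ and a value of $Y$, and write $\tau=\tau_{i,e}$. By the chain
rule, $I(\tau;\Pi)\ge\rho\,I(\tau;\Pi\mid\tau<\infty)$. Conditioned on
being finite, $\tau$ is a uniform leaf, and we reveal its path from the
root one edge at a time. The path visits $v$ with probability
$2^{-\mathrm{depth}(v)}$, and its next turn is then a uniform bit. The
mutual information between this bit and $\Pi$ is the average divergence of
the two conditional laws of $\Pi$ from their midpoint. Each is at distance
$\gamma_{i,v}/2$ from the midpoint, so by Pinsker's inequality the
information is at least $\gamma_{i,v}^2/2$. The chain rule gives
\[
I(\tau;\Pi)\ge\frac\rho2\sum_v2^{-\mathrm{depth}(v)}\gamma_{i,v}^2 .
\]
Now sum over $i$, average over $Y$, and use (\ref{eq:gamma}) together with
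$\sum_v2^{-\mathrm{depth}(v)}=J$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lb2}:}
Given $Z$, the arrival times are independent. So the information that
$\Pi$ carries about all of them is at least the sum of the information
about each. Keeping only the free elements, we find that the entropy of
$\Pi$ is at least
\[
u'\sum_{i=1}^rI(\tau_{i,e};\Pi\mid Y)\ge\frac{\rho\,u\,rJ}{1600}
 =\Omega(m\kappa\log m).
\]
There are at most $n^2$ rounds and $k\le n$ sites. A message, with its
round, site and direction, can thus be written in $O(w)$ bits, and a list
of $a$ messages has a prefix-free encoding of length $1+O(aw)$. The
expected length of this encoding is at least the entropy. Hence the epoch
uses $\Omega(m\kappa\log m/w)$ messages in expectation. Summing over the
$\lfloor\frac12\log n\rfloor$ epochs proves the theorem.
\hfill\rule{2mm}{2mm}\\

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
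The upper bound is Theorem~\ref{thm:ub}. For the lower bound, let $s'$ and
$s''$ be the two terms of $s_1$. If $k>m$, then $s''\le m\kappa\le s'$,
and Theorem~\ref{thm:lb1} suffices. If $k\le m$, then $s_1\ge m\ge k$, and
(\ref{eq:F}) gives $F(s_1)\le s_1\log n\le2F(s')+s''\log n$.
Theorems~\ref{thm:lb1} and~\ref{thm:lb2} show that the cost is at least a
constant times each of these two terms.
\hfill\rule{2mm}{2mm}

\section{Correctness in All Rounds}
\label{sec:all}

The usual way to make a protocol all-rounds correct is a union bound over
$O(m\log n)$ points in time (see, for example, \cite{hyz12}). For heavy
hitters, the resulting cost is optimal unless deterministic counting is
cheaper.

\begin{theorem}\label{thm:all}
Let $\Lambda=\log((m\log n)/\delta)$ and $s_2=m\cdot\min\{k,\Lambda\}$.
Under (\ref{eq:range}), the optimal cost of an all-rounds correct protocol
is $\Theta(F(s_2))$. The lower bound holds for messages of any length.
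\end{theorem}

\begin{proof}
{\em Upper bound.} If $k\le\Lambda$, use Fact~\ref{fact:yz}. Otherwise,
run the sampling protocol with $s=\lceil Cm\Lambda\rceil$, for a large
constant $C$. Order the elements by arrival, breaking ties by site number.
Let $t_0=s$ and $t_{j+1}=t_j+\lfloor\eps t_j/16\rfloor$. Only $O(m\log n)$
of these points are at most $n$.

For $t>s$, the $t$-th element has one of the $s$ smallest weights so far
with probability $s/t$, and these events are independent. The number of
replacements in the sample between $t_j$ and $t_{j+1}$ thus has mean at
most $\eps s/16$. It is less than $\eps s/8$, except with probability
$\exp(-\Omega(\eps s))$. With probability at least $1-\delta$, this bound
and the conclusion of Lemma~\ref{lem:sample} at $t_j$ hold for every $j$.

Assume so, and let $t_j\le t\le t_{j+1}$. An element that is heavy at $t$
had frequency at least $\frac{15}{16}\eps t_j$ at $t_j$, so it now occurs
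more than $\frac34\eps s$ times in the sample. An element that is light at
$t$ had frequency at most $\frac9{16}\eps t_j$, so it now occurs fewer
than $\frac34\eps s$ times. Hence the protocol never errs.

{\em Lower bound.} We use the stream of Theorem~\ref{thm:lb1} with a
different $d$. By Lemma~\ref{lem:cheap}, if epoch $j$ is cheap, then the
first checkpoint with an error is checkpoint $j$ with probability at least
$\frac13\cdot\frac45g2^{-d}\ge g2^{-d}/4$. These events are disjoint, so
at most $4\delta2^d/g$ epochs are cheap. If
\begin{equation}\label{eq:gR}
gR\ge8\delta2^d,
\end{equation}
then at least half of the epochs are not cheap, and the cost is at least
$kR/240=\Omega(F(md))$.

Let $X=m\log n/\log(2+\eps k)$, and note that $X\ge m$. We claim that
$gR\ge X/96$ for every $d$. Put $a=3\eps k/d$, so that
$g\ge\frac m{12}\min\{a,2\}$ and, by (\ref{eq:R}),
$R\ge\log n/(4\log(1+a))$. The claim follows from $\log(1+a)\le2a$ when
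$a\le2$, and from $\log(1+a)\le3\log(2+\eps k)$ when $a>2$. Now take
\[
d=\min\left\{\lfloor k/2\rfloor,\
 \max\{1,\lfloor\tfrac16\log(X/\delta)\rfloor\}\right\}.
\]
For $d=1$, (\ref{eq:gR}) holds because $gR\ge2$. For $d\ge2$, it holds
because $X/\delta\ge64^d\ge768\cdot2^d$.

It remains to check that $F(s_2)=O(F(md))$. If
$\log(2+\eps k)\le\sqrt{\log n}$, or if $\log(m/\delta)\ge\log\log n$,
then $\log(X/\delta)\ge\Lambda/2$ and $s_2=O(md)$. Otherwise
$\eps k>2^{\sqrt{\log n}}-2$ and $\Lambda<2\log\log n$. If $n$ is below an
absolute constant, then $\Lambda=O(1)$ and we are done. For larger $n$ we
have $\Lambda\le\sqrt{\eps k}$, so
$\log(1+\eps k/\Lambda)\ge\frac12\log(1+\eps k)$. This gives
$F(s_2)\le F(m\Lambda)\le2F(m)\le2F(md)$.
\end{proof}

\end{document}
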